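# Learning to Play Sequential Games versus Arbitrarily Many Opponent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated game in which a learner acts, an opponent of adversarially chosen type responds, and the learner then sees the type and a noisy response. The response function is an unknown member of a reproducing kernel Hilbert space, and the reward is a known function of the response. Existing guarantees grow with the information gain over actions and types jointly, and become vacuous when the types are rich. We give an algorithm whose regret does not depend on the type space. If the reward has Hölder smoothness $s\in[1,2]$ in the response, the regret is
$$\tilde O\big(\sqrt{T\gamma_T}+T^{1-s/4}D_T^{s/4}\big),\qquad D_T=\max_{n\le T}\gamma_n^2/n,$$
where $\gamma_n$ is the information gain over *actions alone*. For every action kernel, we prove a lower bound that matches up to logarithmic factors. Thus, for rewards with a Lipschitz derivative, arbitrarily many types are essentially no harder than one. For Lipschitz rewards and the Matérn-$\nu$ kernel on $d$-dimensional actions, the optimal exponent is $\max\{3/4,(\nu+d)/(2\nu+d)\}$.

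## 1 Introduction

A traffic operator who routes a fleet moves first and is then answered by the other road users. Their answer depends on who is travelling that day. Sessa, Bogunovic, Kamgarpour and Krause [1] model such interactions as a repeated game with an unknown response function $b(x,\theta)$ of the learner's action $x$ and the opponent's type $\theta$. Their algorithm, StackelUCB, has regret $\tilde O(\Gamma_T\sqrt T)$, where $\Gamma_T$ is the maximum information gain over pairs $(x,\theta)$.

Types can be far more complex than actions. The routing experiment of [1] has 41 actions, while a type is a vector of 552 demands. For a Matérn-$\nu$ kernel with $d$-dimensional actions and $p$-dimensional types, the bound above is sublinear only if $d+p<2\nu$. Yet the learner competes only with a fixed action. *Does it have to pay for the richness of the type space?*

We show that the price is bounded uniformly over all type spaces, and that it is set by the smoothness of the learner's own reward.

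**Related work.** Balcan et al. [2] study adversarial sequences of followers with known utilities. The kernel-based methods of [1, 3] handle unknown functions through confidence bounds over actions and types jointly.

When the reward is the response itself, types can be ignored and the game is an adversarial kernel bandit. Iwazaki [4] and Zhang et al. [5] obtain regret $\tilde O(\sqrt{T\gamma_T})$ for that problem, and Ma and Scarlett [6] prove a matching lower bound for general kernels. These upper bounds do not extend to a nonlinear reward: its composition with $b$ need not lie in the RKHS, and its value at a noisy response is biased. In contextual bandits, where the context precedes the action, dimension-free $T^{3/4}$ rates are known with polynomial dependence on the number of actions [7, 8]. The threshold $d=2\nu$ also appears in Sobolev reinforcement learning [9].

Our algorithm uses the regularized estimator of [4, 5], a variance bonus as in Exp3.P [10], and gradient descent for the square loss [11], run at several scales in the spirit of chaining [12]. Our lower bounds use moment matching [13] and the optimal-design construction of [6]. Types that react to past noise play a role similar to that of the adaptive covariates in [14].

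**Contributions.**

- We propose SandwichMW, whose regret is independent of the type space, with high probability and against adaptive adversaries (Theorem 1). It replaces confidence intervals by a line that separates two local models of the reward.
- We show that its regret is optimal up to logarithmic factors for every action kernel and every $s\in[1,2]$ (Theorem 3). The term $T^{1-s/4}$ is needed even for a fixed type sequence and the squared exponential kernel (Theorem 2).
- We derive a guarantee for repeated Stackelberg games and minimax rates for standard kernels.

## 2 Problem Setup

The learner has a finite action set $\mathcal X$ of size $N\ge2$. The type space $\Theta$ is arbitrary. Each round $t=1,\dots,T$, with $T\ge2$, proceeds as follows.

1. The learner chooses a distribution $\mathbf p_t$ on $\mathcal X$. The adversary chooses $\theta_t$, knowing $\mathbf p_t$ and the whole past, including the noisy responses.
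2. The learner draws $x_t\sim\mathbf p_t$ and earns $r(x_t,b(x_t,\theta_t))$.
3. The learner observes only $\theta_t$ and $y_t=b(x_t,\theta_t)+\epsilon_t$.

Write $b_t(x)=b(x,\theta_t)$ and $r_t(x)=r(x,b_t(x))$. The regret is
$$R(T)=\max_{x\in\mathcal X}\sum_{t=1}^T r_t(x)-\sum_{t=1}^T r_t(x_t).$$
We write $\mathbb E_t$ for expectation given the past, $\mathbf p_t$ and $\theta_t$. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$, $\log N$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

**Regularity assumptions.** We normalize all scale parameters to one.

**(A1)** The function $b$ lies in the RKHS $\mathcal H_k$ of a known kernel $k$ on $\mathcal X\times\Theta$, with $\|b\|_k\le1$. Given the past, $\theta_t$ and $x_t$, the noise $\epsilon_t$ has mean zero and variance at most one.

**(A2)** There is a known *action kernel* $\kappa$ on $\mathcal X$, with Gram matrix $K$ and $\max_x\kappa(x,x)=1$, such that for every $\theta$,
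$$\big[k((x,\theta),(x',\theta))\big]_{x,x'}\preceq K .$$

This holds for normalized stationary kernels and product kernels, with $\kappa$ obtained by freezing the type. It says nothing about how different types are related. Let $\Phi(x,\theta)=k(\cdot,(x,\theta))$, and let $\phi(x)\in\mathbb R^N$ be column $x$ of $K^{1/2}$. Then (A2) states that for all real coefficients $c_x$,
$$\Big\|\sum_x c_x\Phi(x,\theta)\Big\|_k\le\Big\|\sum_x c_x\phi(x)\Big\|. \tag{1}$$
In particular, $|b|\le1$.

**(A3)** The known reward $r:\mathcal X\times[-1,1]\to[0,1]$ is *$s$-smooth* for some $s\in[1,2]$. That is, there are known slopes $r'(x,u)\in[-1,1]$ with
$$|r(x,y)-r(x,u)-r'(x,u)(y-u)|\le|y-u|^s\qquad\text{for all }y,u\in[-1,1].$$

Lipschitz rewards, as in [1], have $s=1$ and $r'=0$. Rewards with a Lipschitz derivative have $s=2$.

Our bounds involve the maximum information gain [15] of the action kernel, and one derived quantity:
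$$\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\log\det\big(I+[\kappa(x_i,x_j)]_{i,j}\big),\qquad D_T=\max_{1\le n\le T}\frac{\gamma_n^2}{n}.$$
Since $\gamma_1=\frac12\log2$ and $\gamma_n\le n$, we have $0.12\le D_T\le\gamma_T$.

## 3 Proposed Approach

Kernel bandit methods give a noisy but nearly unbiased estimate of $b_t(x)$ at every action. Such an estimate can safely be passed through an affine function, though not through $r(x,\cdot)$. We therefore replace $r(x,\cdot)$ by a line, and use the revealed type only to choose that line.

Let $J=\lfloor\log_2T\rfloor$ and $\lambda_j=2^{-j}$ for $0\le j\le J$, so that $1/T\le\lambda_J\le2/T$. Put
$$\Sigma_t=\sum_x\mathbf p_t(x)\phi(x)\phi(x)^\top,\qquad G_{t,j}=(\Sigma_t+\lambda_jI)^{-1},\qquad G_{t,-1}=0,$$
$$v_{t,j}(x)=\phi(x)^\top G_{t,j}\phi(x),\qquad a_{t,j}(x,x')=\phi(x)^\top(G_{t,j}-G_{t,j-1})\phi(x').$$
For each action $x$ and scale $j$, define a label and a feature:
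$$z_{t,j}(x)=a_{t,j}(x,x_t)\,y_t,\qquad \xi_{t,j}(x)=\sum_{x'}\mathbf p_t(x')\,a_{t,j}(x,x')\,\Phi(x',\theta_t).$$
Then $\mathbb E_tz_{t,j}(x)=\langle b,\xi_{t,j}(x)\rangle$, so each pair $(x,j)$ defines an online regression problem. Large $j$ gives noisier labels but shorter features. The sum $z_t(x)=\sum_jz_{t,j}(x)$ is the estimator of [4, 5].

### 3.1 The SandwichMW Algorithm

The algorithm keeps two forecasts of $b_t(x)$. The *private* forecast $\mu_t(x)$ comes from the regressions above and is accurate over time for each fixed action. The *shared* forecast $\bar\mu_t(x)$ is accurate on average under the learner's own play. We must not undervalue the best fixed action, and we must not overvalue the actions played. Each forecast supplies one of these guarantees.

To combine them, we choose an affine function $\ell=\ell_{t,x}$ such that, for all $y\in[-1,1]$,
$$r(x,\mu)+r'(x,\mu)(y-\mu)-|y-\mu|^s\ \le\ \ell(y)\ \le\ r(x,\bar\mu)+r'(x,\bar\mu)(y-\bar\mu)+|y-\bar\mu|^s, \tag{2}$$
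where $\mu=\mu_t(x)$ and $\bar\mu=\bar\mu_t(x)$. The left side is concave, the right side is convex, and $r(x,y)$ lies between them. Hence a separating line exists. We take the one whose coefficient vector has least norm.

Given $\delta\in(0,1)$, set
$$L=J+2,\quad \iota=\log\frac{2NL}{\delta},\quad \eta=\sqrt{\frac{\iota}{T\gamma_T}},\quad \alpha=\sqrt{\frac{\iota}{LD_TT}},\quad h=\Big(\frac{L^5\iota D_T}{T}\Big)^{1/4},$$
and define the bonus
$$\beta_t(x)=133\,\eta\,v_{t,J}(x)+38L\alpha h^{s-2}q_t(x),\qquad q_t(x)=\sum_{j=0}^J\lambda_jv_{t,j}(x)^2 .$$
Call $x$ *active* in round $t$ if $\beta_t(x)\le1$. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\Pi$ is the projection onto the unit ball of $\mathcal H_k$.

**Algorithm 1 (SandwichMW).** Start with $\mathbf p_1$ uniform, $\bar f=0$, and $f_{x,j}=0$ for all $x,j$. In each round:

1. Draw $x_t\sim\mathbf p_t$ and observe $\theta_t,y_t$.
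2. For all $x$, set $\bar\mu_t(x)=\bar f(x,\theta_t)$ and $\mu_t(x)=\operatorname{clip}\big(\sum_j\langle f_{x,j},\xi_{t,j}(x)\rangle\big)$.
3. Set $\tilde r_t(x)=\ell_{t,x}(z_t(x))+\beta_t(x)$ if $x$ is active, and $\tilde r_t(x)=1$ otherwise.
4. Set $\mathbf p_{t+1}(x)\propto\mathbf p_t(x)\exp\big(\operatorname{clip}(\eta\tilde r_t(x))\big)$.
5. For every active $x$ and every $j$, update $f_{x,j}\leftarrow\Pi\big(f_{x,j}-\alpha(\langle f_{x,j},\xi_{t,j}(x)\rangle-z_{t,j}(x))\,\xi_{t,j}(x)\big)$.
6. Update $\bar f\leftarrow\Pi\big(\bar f-\alpha(\bar\mu_t(x_t)-y_t)\,\Phi(x_t,\theta_t)\big)$.

Finding $\ell_{t,x}$ is a convex problem in two variables. All other steps take time polynomial in $N$ and $T$, using kernel evaluations.

**Theorem 1.** *Under (A1)–(A3), with probability at least $1-\delta$, SandwichMW satisfies*
$$R(T)\le C\sqrt{T\gamma_T\,\iota}+C\,T^{1-s/4}\big(\iota D_T\log^5T\big)^{s/4}.$$
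*The same holds if $\gamma_T$ and $D_T$ are replaced by upper bounds, in both the algorithm and the guarantee.*

The first term is the cost of facing a single type. The second bounds the additional cost of any type space. For $s=2$, the inequality $D_T\le\gamma_T$ makes the whole bound $\tilde O(\sqrt{T\gamma_T})$. For $s=1$, the bound is $\tilde O(T^{3/4}D_T^{1/4})$.

### 3.2 Lower Bounds

In this subsection the noise is standard Gaussian. We first show that the second term is needed for ordinary kernels and a fixed type sequence.

**Theorem 2.** *Let $k((x,\theta),(x',\theta'))=\kappa(x,x')k_\Theta(\theta,\theta')$, with $k_\Theta(\theta,\theta)\le1$. Suppose that some $\lceil\sqrt T\rceil$ types have $k_\Theta$-Gram matrix $\succeq I/2$. For every $s\in[1,2]$, there are an $s$-smooth reward and a fixed type sequence such that every learner has*
$$\mathbb E R(T)\ge c\,T^{1-s/4}/\log^2T$$
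*for some $b$ with $\|b\|_k\le1$.*

The condition holds for $k_\Theta=\exp(-\|\theta-\theta'\|^2/2)$ on $[0,1]^p$ once $p\ge8\log(2\lceil\sqrt T\rceil)$. Indeed, by the Gilbert–Varshamov bound, the cube has at least $e^{p/8}$ vertices at mutual squared distance at least $p/4$. Any $\lceil\sqrt T\rceil$ of them have off-diagonal row sums at most $1/2$.

For the general statement, fix $\mathcal X$, $\kappa$ and $s$. A *game* consists of a type space, a kernel satisfying (A2), and an $s$-smooth reward, all known to the learner. Let $R_T^*(\kappa,s)$ be the supremum over games of the minimax expected regret. Within a game, the worst case is over adversaries and over $\|b\|_k\le1$.

**Theorem 3.** *For every action kernel $\kappa$ and every $s\in[1,2]$,*
$$R_T^*(\kappa,s)\ge\frac{c}{\log^3T}\Big(\sqrt{T\gamma_T}+T^{1-s/4}D_T^{s/4}\Big).$$
*Together with Theorem 1, this gives $R_T^*(\kappa,s)=\tilde\Theta\big(\sqrt{T\gamma_T}+T^{1-s/4}D_T^{s/4}\big)$.*

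The first term is essentially the bound of [6]. For the second, the adversary keeps choosing types at which the posterior mean of the response is zero. This requires it to see past noisy responses, which [1] does not list among the adversary's information. Theorem 2 and the first term do not need this ability.

### 3.3 Learning in Repeated Stackelberg Games

As in [1], let the learner commit to a mixed strategy over $n_l$ pure actions. Assume (A1)–(A3) on the simplex, with $\kappa(x,x)=1$ at some vertex, and compute $\gamma_T,D_T$ over the simplex. Assume also that $x\mapsto r(x,b(x,\theta))$ is $L_0$-Lipschitz in $\|\cdot\|_1$ for every $\theta$.

**Corollary 4.** *Run SandwichMW on the mixed strategies whose coordinates are multiples of $1/T$. With probability at least $1-\delta$, its regret against the whole simplex is*
$$\tilde O\big(\sqrt{n_lT\gamma_T}+T^{1-s/4}(n_lD_T)^{s/4}\big)+L_0n_l,$$
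*where $\tilde O$ hides only powers of $\log T$ and $\log(1/\delta)$.*

The bound involves neither the number nor the dimension of the follower types.

## 4 Examples

**Corollary 5.** *The following rates hold. In the last two rows, $\mathcal X$ is a sufficiently fine grid in $[0,1]^d$ of size polynomial in $T$, and the constants depend on $d$ and $\kappa$.*

| Action kernel | $R_T^*(\kappa,s)$ |
|---|---|
| Linear, with $\mathcal X$ in the unit ball of $\mathbb R^d$ and containing an orthonormal basis, $d\le T$ | $\tilde\Theta(T^{1-s/4}d^{s/4})$ |
| Squared exponential | $\tilde\Theta(T^{1-s/4})$ |
| Matérn-$\nu$ | $\tilde\Theta\big(T^{(\nu+d)/(2\nu+d)}+T^{1-s/4}\big)$ |

*The last two rates also hold when the type sequence must be fixed in advance.*

**Matérn kernels.** Types leave the single-type exponent unchanged exactly when $s\ge4\nu/(2\nu+d)$. In that range, the isotropic Matérn kernel on $[0,1]^{d+p}$ has minimax exponent $(\nu+d)/(2\nu+d)$ for every $p$, since the adversary can always use one type. For Lipschitz rewards the condition is $d\ge2\nu$, where the bound of [1] is vacuous.

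**Arbitrary kernels.** If we only know that $k\le1$ on the diagonal, we can run the algorithm with $K=I$. The proof then applies (1) only to coefficient vectors supported on one action, for which it holds automatically. The regret is $\tilde O(\sqrt{NT}+T^{1-s/4}N^{s/4})$.

**Comparison with StackelUCB.** The improvement is not only in the analysis. Take $k=\kappa\cdot\mathbf 1\{\theta=\theta'\}$, $b=0$, and a new type in every round. Give an action $x^\circ$ with $\kappa(x^\circ,x^\circ)=1$ the reward $y^2/2$, and give all others the reward $1/4$. The confidence interval of StackelUCB at $x^\circ$ always contains $[-1,1]$. It therefore converges to $x^\circ$ and has linear regret, while Theorem 1 gives $\tilde O(\sqrt{T\gamma_T})$. (Throughout, we set the regularizer $\lambda$ of [1] to one. For larger $\lambda$, the confidence width printed there needs an extra factor $\sqrt\lambda$.)

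## 5 Conclusions

We have determined, up to logarithmic factors, the worst-case cost of facing arbitrarily many opponent types. It depends only on the action kernel and on the smoothness of the reward. We have not determined whether the factor $D_T^{s/4}$ is necessary for general kernels when types are fixed in advance. The exact Matérn exponent for a given type dimension $p$ also remains open when $s<4\nu/(2\nu+d)$.

# Supplementary Material

## A Estimation and Regression Lemmas

For a distribution $\mathbf p$ on $\mathcal X$, write $\Sigma_{\mathbf p}=\mathbb E_{\mathbf p}\phi\phi^\top$. Part (a) of the next lemma is standard. Part (b) is where $D_T$ enters.

**Lemma 6.** *Let $v_\lambda(x)=\phi(x)^\top(\Sigma_{\mathbf p}+\lambda I)^{-1}\phi(x)$.*

*(a) For every integer $n\ge1$, $\mathbb E_{\mathbf p}v_{1/n}\le3\gamma_n$.*

*(b) For every $\lambda\ge1/T$, $\mathbb E_{\mathbf p}[\lambda v_\lambda^2]\le18D_T(1+\log T)$.*

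*Proof.* (a) Draw $\phi_1,\dots,\phi_n$ independently from $\mathbf p$, and let $V_i=I+\sum_{l\le i}\phi_l\phi_l^\top$. Operator convexity of the inverse gives $\mathbb EV_{i-1}^{-1}\succeq(I+n\Sigma_{\mathbf p})^{-1}$. Since $\log(1+u)\ge u\log2$ on $[0,1]$,
$$2\gamma_n\ge\sum_{i=1}^n\mathbb E\log(1+\phi_i^\top V_{i-1}^{-1}\phi_i)\ge(\log2)\,n\operatorname{tr}\big[\Sigma_{\mathbf p}(I+n\Sigma_{\mathbf p})^{-1}\big]=(\log2)\,\mathbb E_{\mathbf p}v_{1/n}.$$

(b) Let $F(u)=\max_{\mathbf p'}\operatorname{tr}[u\Sigma_{\mathbf p'}(u\Sigma_{\mathbf p'}+I)^{-1}]$. For $1\le u\le T$, part (a) gives $F(u)\le3\gamma_{\lceil u\rceil}\le\sqrt{18uD_T}$. For $u<1$, we have $F(u)\le u\le\sqrt{18uD_T}$, because $18D_T\ge1$.

Fix $a>0$. Suppose that $S=\{x:\lambda v_\lambda(x)^2\ge a\}$ has mass $\pi>0$, and let $\mathbf p'$ be $\mathbf p$ conditioned on $S$. Since $\Sigma_{\mathbf p}\succeq\pi\Sigma_{\mathbf p'}$,
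$$\pi\sqrt{a/\lambda}\le\sum_{x\in S}\mathbf p(x)v_\lambda(x)\le\operatorname{tr}\big[\pi\Sigma_{\mathbf p'}(\pi\Sigma_{\mathbf p'}+\lambda I)^{-1}\big]\le F(\pi/\lambda)\le\sqrt{18D_T\pi/\lambda}.$$
Thus $\pi\le18D_T/a$. Also $\lambda v_\lambda^2\le1/\lambda\le T$. Integrating the tail gives $\mathbb E_{\mathbf p}[\lambda v_\lambda^2]\le1+18D_T\log T$. ∎

**Lemma 7.** *For all $t,j,x$,*
$$\mathbb E_tz_{t,j}(x)^2\le2v_{t,j}(x),\qquad\|\xi_{t,j}(x)\|_k^2\le\lambda_jv_{t,j}(x),$$
$$\mathbb E_tz_t(x)^2\le2v_{t,J}(x),\qquad(\mathbb E_tz_t(x)-b_t(x))^2\le\lambda_Jv_{t,J}(x).$$

*Proof.* Drop $t$ and $x$, and let $A=G_j-G_{j-1}$. All the matrices involved commute, and $0\preceq A\preceq G_j$. Moreover $0\preceq\Sigma A\preceq\lambda_jG_j$. For $j\ge1$ this follows from $A=\lambda_jG_jG_{j-1}$, and for $j=0$ from $\Sigma\preceq I$.

The conditional second moment of $y_t$ is at most 2. Hence $\mathbb E_tz_j^2\le2\phi^\top A\Sigma A\phi\le2v_j$, and likewise $\mathbb E_tz^2\le2\phi^\top G_J\Sigma G_J\phi\le2v_J$. By (1),
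$$\|\xi_j\|_k^2\le\|\Sigma A\phi\|^2\le\lambda_j^2\phi^\top G_j^2\phi\le\lambda_jv_j .$$
Finally, $b_t(x)-\mathbb E_tz=\langle b,\Phi(x,\theta_t)-\sum_j\xi_j\rangle$. By (1), its square is at most $\|\phi-\Sigma G_J\phi\|^2=\|\lambda_JG_J\phi\|^2\le\lambda_Jv_J$. ∎

We use one concentration inequality repeatedly. Let $W_t>0$ be bounded and determined by the end of round $t$. Markov's inequality for the mean-one product $\prod_tW_t/\mathbb E_tW_t$ shows that, with probability at least $1-e^{-\iota}$,
$$\sum_t\log W_t\le\sum_t(\mathbb E_tW_t-1)+\iota. \tag{3}$$
We combine it with the elementary bound
$$e^{\operatorname{clip}(u)}\le1+u+u^2\qquad(u\in\mathbb R). \tag{4}$$

**Lemma 8.** *Let $f_1=0$ and $f_{t+1}=\Pi(f_t-\alpha\Delta_t)$, where $\Delta_t\in\mathcal H_k$ is determined by the end of round $t$ and is conditionally square integrable. With probability at least $1-e^{-\iota}$,*
$$\sum_t\langle\mathbb E_t\Delta_t,f_t-b\rangle\le\frac{3\iota}\alpha+3\alpha\sum_t\mathbb E_t\|\Delta_t\|_k^2 .$$

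*Proof.* Let $u_t=\frac14(\|f_{t+1}-b\|_k^2-\|f_t-b\|_k^2)\in[-1,1]$. Since $\Pi$ is nonexpansive and all points lie in the unit ball,
$$|u_t|\le\alpha\|\Delta_t\|_k,\qquad u_t\le-\tfrac\alpha2\langle\Delta_t,f_t-b\rangle+\tfrac{\alpha^2}4\|\Delta_t\|_k^2 .$$
Apply (3) and (4) to $W_t=e^{u_t}$. As $\sum_tu_t\ge-\frac14$, we obtain
$$-\tfrac14\le-\tfrac\alpha2\sum_t\langle\mathbb E_t\Delta_t,f_t-b\rangle+\tfrac{5\alpha^2}4\sum_t\mathbb E_t\|\Delta_t\|_k^2+\iota .$$
Rearrange, using $\iota\ge1$. ∎

## B Proof of Theorem 1

We use $NL+3\le2NL$ events, each of probability at least $1-e^{-\iota}$. They hold simultaneously with probability at least $1-\delta$. The parameters satisfy
$$L^2\iota/\alpha=L^3D_T\alpha T=Th^2. \tag{5}$$
Also, for every real $e$,
$$|e|^s\le h^s+h^{s-2}e^2. \tag{6}$$

**The shared forecast.** Apply Lemma 8 with $\Delta_t=(\bar\mu_t(x_t)-y_t)\Phi(x_t,\theta_t)$, for which $\mathbb E_t\|\Delta_t\|_k^2\le5$. By (5),
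$$\sum_t\mathbb E_{\mathbf p_t}(\bar\mu_t-b_t)^2\le3\iota/\alpha+15\alpha T\le18Th^2 .$$
Then (6) gives
$$2\sum_t\mathbb E_{\mathbf p_t}|\bar\mu_t-b_t|^s\le38Th^s. \tag{7}$$

**The private forecasts.** Fix $x$, and let $\mathcal A$ be the set of rounds in which it is active. Let $e_{t,j}=\langle f_{x,j}-b,\xi_{t,j}(x)\rangle$, evaluated before the update in round $t$. Apply Lemma 8 to $f_{x,j}$, with $\Delta_t=0$ outside $\mathcal A$. For $t\in\mathcal A$ we have $\mathbb E_t\Delta_t=e_{t,j}\xi_{t,j}$, and Lemma 7 gives
$$\mathbb E_t\|\Delta_t\|_k^2\le(2\|\xi_{t,j}\|_k^2+4v_{t,j})\|\xi_{t,j}\|_k^2\le6\lambda_jv_{t,j}^2 .$$
Hence
$$\sum_{t\in\mathcal A}e_{t,j}^2\le3\iota/\alpha+18\alpha\sum_{t\in\mathcal A}\lambda_jv_{t,j}(x)^2 .$$
Before clipping, the error $\mu_t(x)-b_t(x)$ is a sum of $L$ terms: the $e_{t,j}$, and $\mathbb E_tz_t(x)-b_t(x)$. The square of the last term is at most $\lambda_Jv_{t,J}\le\alpha\lambda_Jv_{t,J}^2+1/(2\alpha T)$. Clipping can only reduce the error, so Cauchy–Schwarz gives
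$$\sum_{t\in\mathcal A}(\mu_t(x)-b_t(x))^2\le3L^2\iota/\alpha+19L\alpha\sum_{t\in\mathcal A}q_t(x).$$
By (5) and (6),
$$2\sum_{t\in\mathcal A}|\mu_t(x)-b_t(x)|^s\le8Th^s+38L\alpha h^{s-2}\sum_{t\in\mathcal A}q_t(x). \tag{8}$$

**The reward estimates.** Let $x$ be active, and write $\ell=\ell_{t,x}$ and $v=v_{t,J}(x)$. The line $\ell$ is determined before $x_t$ is drawn. By (2) and (A3),
$$r_t(x)-2|\mu_t(x)-b_t(x)|^s\le\ell(b_t(x))\le r_t(x)+2|\bar\mu_t(x)-b_t(x)|^s. \tag{9}$$
Also by (2), $|\ell|\le7$ on $[-1,1]$. So the absolute values of its slope and intercept sum to at most 7. Lemma 7 now gives
$$\mathbb E_t\tilde r_t(x)^2\le64+128v,\qquad|\mathbb E_t\ell(z_t(x))-\ell(b_t(x))|\le7\sqrt{2v/T}\le5\eta v+\frac5{\eta T}.$$
With $\omega=64\eta+5/(\eta T)$, it follows that
$$\big|\mathbb E_t\tilde r_t(x)-\ell(b_t(x))-\beta_t(x)\big|+\eta\,\mathbb E_t\tilde r_t(x)^2\le133\eta v+\omega. \tag{10}$$

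Combine (10), the left side of (9), and (8). The bonus cancels both $133\eta v$ and the last term of (8). Inactive rounds contribute $1-\eta\ge r_t(x)-\omega$. Thus, for every $x$,
$$\sum_t\mathbb E_t\big[\tilde r_t(x)-\eta\tilde r_t(x)^2\big]\ge\sum_tr_t(x)-8Th^s-T\omega. \tag{11}$$

Similarly, (10) and the right side of (9) give
$$\mathbb E_t\big[\tilde r_t(x)+\eta\tilde r_t(x)^2\big]\le r_t(x)+2|\bar\mu_t(x)-b_t(x)|^s+2\beta_t(x)+\omega .$$
This also holds for inactive $x$, since then $1+\eta\le\beta_t(x)+\omega$. By Lemma 6, $\mathbb E_{\mathbf p_t}v_{t,J}\le3\gamma_T$ and $\mathbb E_{\mathbf p_t}q_t\le18D_TL^2$. So (5) gives $\mathbb E_{\mathbf p_t}\beta_t\le C(\eta\gamma_T+h^s)$. Together with (7),
$$\sum_{t,x}\mathbf p_t(x)\,\mathbb E_t\big[\tilde r_t(x)+\eta\tilde r_t(x)^2\big]\le\sum_t\mathbb E_{\mathbf p_t}r_t+C(\eta T\gamma_T+Th^s)+T\omega. \tag{12}$$

**The weights.** Let $u_t(x)=\operatorname{clip}(\eta\tilde r_t(x))$ and $Z_t=\sum_x\mathbf p_t(x)e^{u_t(x)}$. Since $\mathbf p_{T+1}(x)\le1$,
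$$\sum_tu_t(x)\le\log N+\sum_t\log Z_t .$$
Apply (3) and (4) to $W_t=Z_t$, and to $W_t=e^{-u_t(x)}$ for each $x$. This shows that the left side of (11) is at most the left side of (12) plus $3\iota/\eta$.

Finally, the Azuma–Hoeffding inequality gives $\sum_t(\mathbb E_{\mathbf p_t}r_t-r_t(x_t))\le\sqrt{T\iota/2}$. Therefore
$$R(T)\le C(\iota/\eta+\eta T\gamma_T+Th^s)+2T\omega+\sqrt{T\iota/2}.$$
Substituting $\eta$ and $h$, and using $\gamma_T\ge1/3$, proves the bound. The argument is unchanged if $\gamma_T$ and $D_T$ are increased. ∎

## C Proof of Theorem 2

Let $M=\lceil\sqrt T\rceil$, $m=\lceil\log_2(2M)\rceil$ and $h=1/(m\sqrt{2M})$. Split the rounds into $M$ blocks of lengths $n_j\le M$. In block $j$, present the $j$-th of the given types, $\theta^j$. Fix $x^\circ$ with $\kappa(x^\circ,x^\circ)=1$, and set
$$r(x^\circ,y)=\tfrac12+\tfrac17h^s\cos(\pi y/h),\qquad r(x,y)=\tfrac12\quad(x\ne x^\circ).$$
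The slope is at most $\pi/7$. The Taylor remainder over a step of length $u$ is at most
$$\tfrac17\min\{2\pi h^{s-1}u,\ \tfrac{\pi^2}2h^{s-2}u^2\}\le u^s,$$
so $r$ is $s$-smooth.

Under hypothesis $e\in\{0,1\}$, draw $S_1,\dots,S_M$ independently from the Binomial$(m,1/2)$ law conditioned on having parity $e$. Let $g$ be the function of least $k_\Theta$-norm with $g(\theta^j)=hS_j$, and put $b(x,\theta)=\kappa(x,x^\circ)g(\theta)$. The Gram condition gives $\|b\|_k^2\le2Mh^2m^2=1$.

If $x^\circ$ is played $n^\circ$ times, the regret is $(T-n^\circ)h^s/7$ when $e=0$, and $n^\circ h^s/7$ when $e=1$.

Since $|\kappa|\le1$, the observation at any action in block $j$ can be simulated from a draw of $\mathcal N(hS_j,1)$. A sufficient statistic for the block therefore has law $\mathcal N(u_jS_j,1)$, where $u_j=h\sqrt{n_j}\le1/m$. Let $\varphi$ be the standard normal density. The densities of this statistic under the two hypotheses differ by
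$$2^{1-m}\sum_{i=0}^m(-1)^i\binom mi\varphi(\cdot-iu_j).$$
This is an $m$-th finite difference, so its $L^1$ norm is at most $2^{1-m}u_j^m\|\varphi^{(m)}\|_1$. The Hermite polynomial of degree $m$ has Gaussian second moment $m!$, so $\|\varphi^{(m)}\|_1\le\sqrt{m!}\le m^m$. Each block thus contributes at most $2^{-m}$ to the total variation distance, and the total is at most $1/2$.

The two expected regrets therefore sum to at least $Th^s/14$. As $h^s\ge cT^{-s/4}/\log^2T$, the theorem follows. ∎

## D Proof of Theorem 3

We first extract separated functions from an arbitrary kernel. The normalized features are those of [6], followed here by an orthogonalization.

**Lemma 9.** *For every integer $n\ge1$, there is a number $d_n$ with*
$$\frac{2\gamma_n}{1+\log(1+n)}\le d_n\le n$$
*and the following property. With $m=\lceil d_n/2\rceil$ and $\rho^2=d_n/n$, there are $g_1,\dots,g_m\in\mathbb R^{\mathcal X}$ such that*
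$$\sum_ig_ig_i^\top\preceq K,\qquad\max_x\sum_ig_i(x)^2\le\rho^2,\qquad\max_xg_i(x)=\max_x|g_i(x)|\ge\rho/\sqrt2 .$$

*Proof.* Let $\mathbf p$ maximize $\log\det(I+n\Sigma_{\mathbf p})$. Put $G=(\Sigma_{\mathbf p}+I/n)^{-1}$ and $d_n=\operatorname{tr}(\Sigma_{\mathbf p}G)\le n$. Empirical distributions are feasible, so the maximum is at least $2\gamma_n$. The eigenvalues $u$ of $n\Sigma_{\mathbf p}$ lie in $[0,n]$, where $\log(1+u)\le\frac u{1+u}(1+\log(1+n))$. This gives the lower bound on $d_n$.

First-order optimality gives $\phi(x)^\top G\phi(x)\le d_n$ for all $x$. Hence $\psi=G^{1/2}\phi/\sqrt{d_n}$ satisfies
$$\|\psi\|\le1,\qquad\mathbb E_{\mathbf p}\|\psi\|^2=1,\qquad\mathbb E_{\mathbf p}\psi\psi^\top\preceq I/d_n .$$
Suppose that orthonormal vectors $e_1,\dots,e_{i-1}$ have been chosen, with $i\le m$. The component of $\psi$ orthogonal to them has mean squared norm at least $1-(i-1)/d_n\ge1/2$. Pick an action where this squared norm is at least $1/2$, and normalize the component to obtain $e_i$.

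Set $g_i=\pm\rho\langle e_i,\psi\rangle$, with the sign that makes $\max g_i=\max|g_i|$. The last property is immediate. Bessel's inequality gives the second property and, with $G\preceq nI$, the first. ∎

We bound the two terms of the theorem separately. For the first, take $n=T$. For the second, take $n\le T$ attaining $D_T$.

If $d_n<64$, then $\gamma_n\le C\log T$, and the term in question is at most $CT^{1-s/4}\log T$. The claim then follows from Theorem 2, with $k_\Theta$ the identity kernel on $\lceil\sqrt T\rceil$ types. From now on assume $d_n\ge64$, so that $m\ge32$.

**A rarely visited function.** In either game below, fix a learner, and let $\mathbb P_0$ be the law of the interaction when $b=0$. Define
$$Q_i=\sum_tg_i(x_t)^2,\qquad\bar Q=2\rho^2T/m\in[2T/n,\,4T/n].$$
Since $\sum_iQ_i\le\rho^2T$, some index $i$ has $\mathbb E_0Q_i\le\bar Q/2$. For this index, the event $\mathcal E=\{Q_i\le\bar Q\}$ has $\mathbb P_0(\mathcal E)\ge1/2$.

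Write $g^*=\max_xg_i(x)$. On $\mathcal E$, at most $16T/m\le T/2$ rounds have $g_i(x_t)^2>\rho^2/8$. Hence, on $\mathcal E$,
$$|g_i(x_t)|\le g^*/2\quad\text{in at least }T/2\text{ rounds}. \tag{13}$$

**The first term.** Use one type, $k=\kappa$, and $r(x,y)=(1+y)/2$. The function $b=g_i/4$ is admissible because $g_ig_i^\top\preceq K$. The Kullback–Leibler divergence from $\mathbb P_0$ to the resulting law is $\mathbb E_0Q_i/32\le1/16$. By Pinsker's inequality, $\mathcal E$ has probability at least $1/4$ under this law. Every round has nonnegative regret, so (13) gives
$$\mathbb ER(T)\ge cT\rho=c\sqrt{Td_T}\ge c\sqrt{T\gamma_T/\log T}.$$

**The second term.** Let $M=\lceil\sqrt{\bar Q}\rceil+1$ and $\tau^2=1/(AM)$, where $A\ge1$ is an absolute constant fixed below. A type is a tuple $\theta=(\theta^1,\dots,\theta^m)$ of unit vectors in $\mathbb R^M$. Define
$$k((x,\theta),(x',\theta'))=\sum_{l=1}^mg_l(x)g_l(x')\langle\theta^l,\theta'^l\rangle,\qquad r(x,y)=\tfrac12|y|^s .$$
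Lemma 9 gives (A2). The slope $r'(y)=\frac s2\operatorname{sgn}(y)|y|^{s-1}$ satisfies $|r'(y)-r'(u)|\le s|y-u|^{s-1}$, which gives (A3). The function $b_{l,w}(x,\theta)=g_l(x)\langle w,\theta^l\rangle$ has norm at most $\|w\|$.

In round $t$, the adversary computes, for each $l$,
$$C_t^l=\Big(\tau^{-2}I+\sum_{u<t}g_l(x_u)^2\,\theta_u^l\theta_u^{l\top}\Big)^{-1},\qquad\hat w_t^l=C_t^l\sum_{u<t}g_l(x_u)\,y_u\,\theta_u^l .$$
It takes $\theta_t^l$ to be a unit vector orthogonal to $\hat w_t^l$ in the span of the top two eigenvectors of $C_t^l$. This rule depends only on the observed history, and not on $b$.

Let $\mathbb P_i$ be the law when $b=b_{i,w}$ and $w\sim\mathcal N(0,\tau^2I)$. Under $\mathbb P_i$, the posterior of $w$ in round $t$ is $\mathcal N(\hat w_t^i,C_t^i)$. So, given the observed history, $\theta_t$ and $x_t$,
$$Y_t:=\langle w,\theta_t^i\rangle\sim\mathcal N(0,\sigma_t^2),\qquad\sigma_t^2=\theta_t^{i\top}C_t^i\theta_t^i\le\tau^2 .$$
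On $\mathcal E$, the sum inside $C_t^i$ has trace at most $\bar Q$. Its second smallest eigenvalue is then at most $\bar Q/(M-1)\le\tau^{-2}$. Thus $\sigma_t^2\ge\tau^2/2$ for all $t$ on $\mathcal E$.

The conditional law of $y_t$ is $\mathcal N(0,1)$ under $\mathbb P_0$, and $\mathcal N(0,1+g_i(x_t)^2\sigma_t^2)$ under $\mathbb P_i$. We have $\mathrm{KL}(\mathcal N(0,1)\,\|\,\mathcal N(0,1+a))\le a^2/4$ for $a\ge0$, and $|g_i|\le1$. The divergence between the laws of the observed histories is therefore at most
$$\tfrac14\tau^4\,\mathbb E_0Q_i\le\tfrac18\tau^4\bar Q\le\tfrac18 .$$
Pinsker's inequality gives $\mathbb P_i(\mathcal E)\ge1/4$.

For $\|w\|\le1$, the regret equals
$$R=\tfrac12\sum_t\big((g^*)^s-|g_i(x_t)|^s\big)|Y_t|^s .$$
We use this formula to define $R$ for all $w$. By conditioning in each term, we may replace $|Y_t|^s$ in $\mathbb E_iR$ by $\sigma_t^s\,\mathbb E|Z|^s$, with $Z$ standard normal. All terms are nonnegative, so we may then restrict to $\mathcal E$. By (13),
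$$\mathbb E_iR\ge c_1T(\rho\tau)^s,$$
where $c_1>0$ is absolute and does not depend on $A$.

It remains to enforce the norm constraint. Markov's inequality gives $\mathbb P_i(\|w\|>1)\le1/A$, and $\mathbb E_i|Y_t|^{2s}\le3\tau^{2s}$. By Cauchy–Schwarz,
$$\mathbb E_i\big[R\,\mathbf 1\{\|w\|>1\}\big]\le\tfrac12T(\rho\tau)^s\sqrt{3/A}.$$
Fix $A=\max\{1,3/c_1^2\}$. Then some $w$ with $\|w\|\le1$ has expected regret at least $\frac{c_1}2T(\rho\tau)^s$. Since $M\le3\sqrt{\bar Q}$ and $\bar Q\le4T/n$,
$$(\rho\tau)^4\ge\frac{d_n^2}{36A^2nT}\ge\frac{cD_T}{T\log^2T}.$$
This proves the bound for the second term. The larger of the two bounds is at least half their sum, which gives the stated inequality. The matching upper bound is Theorem 1 with $\delta=1/T$. ∎

## E Proofs of Corollaries 4 and 5

**Corollary 4.** The grid has at most $(T+1)^{n_l}$ points, so $\iota\le C(n_l\log T+\log(1/\delta))$. Every mixed strategy is within $\ell_1$ distance $n_l/T$ of the grid. Rounding the comparator therefore costs at most $L_0n_l$ in total. Now apply Theorem 1. ∎

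**Corollary 5.** For the linear kernel, $\gamma_n\le\frac d2\log(1+n/d)\le\frac12\sqrt{nd}$, and the basis gives $\gamma_d\ge\frac d2\log2$. Hence $D_T\asymp d$, and the second term dominates up to logarithms.

On $[0,1]^d$, we have $\gamma_n=O(\log^{d+1}(n+1))$ for the squared exponential kernel [15], and $\gamma_n\asymp n^{d/(2\nu+d)}$ for the Matérn kernel [16]. Both kernels are Hölder continuous. Rounding $n\le T$ points to a grid whose mesh is a sufficiently small inverse power of $T$ therefore changes the log-determinant by at most $1/10$. So the same orders hold on the grid.

For the squared exponential kernel, and for the Matérn kernel with $d\le2\nu$, this gives $D_T\asymp1$. For the Matérn kernel with $d>2\nu$, it gives $D_T\asymp\gamma_T^2/T$. The second term is then of order $T(\gamma_T/T)^{s/2}\le\sqrt{T\gamma_T}$.

Theorems 1 and 3 give the table. In the last two rows, the lower bounds follow from Theorem 2 and the first term of Theorem 3, both of which use fixed type sequences. ∎
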